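# Exact Evaluation of Generalized Unitarily Invariant Gauges for Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Low-rank matrix recovery can avoid the singular value decomposition (SVD) by penalizing the coefficients of a rank-one decomposition. The resulting generalized unitarily invariant gauge (GUIG) is known to equal the corresponding penalty on the singular values under concavity and monotonicity assumptions. We determine it for every penalty. The attainable coefficient vectors form an explicit polyhedron, even when the atoms have higher and unequal ranks. This yields a necessary and sufficient condition for a spectral function to have any representation through the column norms of two factors. For every lower semicontinuous scalar penalty bounded below, we show that the GUIG exceeds the best concave spectral lower bound by at most the cost of one singular value, in all dimensions. For nondecreasing subadditive penalties, the spectral function is at most $2-1/r$ times the GUIG at rank $r$. Both bounds are sharp.**

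***Index Terms*—Low-rank matrix recovery, spectral regularization, bilinear factorization, majorization, duality gap.**

## I. Introduction

Matrix completion, robust principal component analysis and related recovery tasks are often posed as

$$\min_{X\in\mathbb R^{m\times n}} f(X)+\sum_i g(\sigma_i(X)), \tag{1}$$

where $f$ is a loss and $g$ promotes sparsity of the singular values. Solving (1) directly usually requires repeated SVDs. Factorized models avoid them by writing $X=UV^T$ and penalizing the columns of the factors.

Jia, Feng, Wang and Zhang [1] organized these models around the GUIG function

$$G_g(X)=\inf\Big\{\sum_{i=1}^d g(|\lambda_i|): X=\sum_{i=1}^d\lambda_iu_iv_i^T,\ \|u_i\|_2=\|v_i\|_2=1\Big\}. \tag{2}$$

They observed that $G_g$ is some function of the singular values, and left that function undetermined in general. Their main theorem [1, Theorem 2] gives

$$G_g(X)=\sum_{i=1}^d g(\sigma_i(X)) \tag{3}$$

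when $g$ is concave and increasing and $g(e^t)$ is convex. (Their sum stops at the rank of $X$, which is the same when $g(0)=0$ or the rank is $d$.) The condition on $g(e^t)$ is known to be unnecessary [2], and the identity extends to nonseparable penalties that are quasi-concave and nondecreasing [3]. These results give sufficient conditions only. They require monotonicity, and they do not evaluate $G_g$ when (3) fails.

This paper makes four contributions.

First, we find all coefficient vectors of decompositions of $X$ into atoms of prescribed ranks (Theorem 1). This expresses $G_g$ in terms of the singular values for every $g$.

Second, we characterize the spectral functions that can be represented by column norms (Theorem 2). The class includes nonmonotone functions outside the scope of [1]–[3].

Third, we extend (3) to penalties that are neither concave nor monotone (Theorem 3). The extension has an error of one term, whatever $m$, $n$ and $d$ are, and this error is optimal.

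Fourth, we find the worst possible ratio between the two sides of (3) for nondecreasing subadditive penalties (Theorem 4). For the usual smoothed rank surrogates, we reduce $G_g$ to a scalar minimization (Proposition 1).

*Notations:* Throughout, $q=\min\{m,n\}\ge2$, $d\ge2$ and $r=\operatorname{rank}X$. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $X$ are padded with zeros as needed, and $\|X\|_*$ is their sum. For $x\in\mathbb R^d_+$ with nonincreasing rearrangement $x^\downarrow$, put

$$T_j(x)=\sum_{i\ge j}x_i^\downarrow,\qquad E(x)=T_2(x)-x_1^\downarrow . \tag{4}$$

Let $\Pi(x)$ be the convex hull of the permutations of $x$. By Rado's theorem [4], $y\in\Pi(x)$ if and only if $T_j(y)\ge T_j(x)$ for all $j$, with equality for $j=1$. A function $\Phi$ is *Schur-concave* if $\Phi(y)\ge\Phi(x)$ whenever $y\in\Pi(x)$. Symmetric concave functions have this property. Finally, $K\subset\mathbb R^d$ is the convex cone generated by the vectors $e_i+e_j$ with $i\ne j$.

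## II. Related Work

### A. Variational Forms of Spectral Functions

Valtonen Örnhag *et al.* [2] proved (3) for concave nondecreasing $g$ with $g(0)=0$. Giampouras *et al.* [5] treated the Schatten-$p$ case. Both arguments rest on subadditivity inequalities of Rotfel'd type [6]. Iglesias *et al.* [3] enclosed the coefficient vectors in the larger set $\Pi(\sigma)+\mathbb R^d_+$. They deduced that lower semicontinuous, quasi-concave, nondecreasing penalties are minimized at a permutation of $\sigma$; see also [7]. The convex case $g(t)=t^2$ was evaluated in the study of dropout [8]. Recent work analyzes the critical points of the Schatten-$p$ model [9].

Our duality argument uses concave nondecreasing functions as multipliers, an idea familiar from stochastic dominance constraints [10]. General bounds on the duality gap of separable problems grow with the number of active constraints [11]. The bound proved here does not.

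### B. Decompositions with Prescribed Norms

Decompositions into positive semidefinite rank-one matrices are governed by the Schur–Horn theorem [12], [13]. The singular values of a sum of complex matrices are governed by a recursive list of Horn inequalities [14].

The closest predecessor of Theorem 1 comes from quantum information. Eisert *et al.* [15] showed that the inequalities in (8) below characterize the local and global symplectic eigenvalues of positive definite matrices. If $X=UV^T$ has rank exactly $d$, these quantities for $U^TU\oplus V^TV$ are $\|U_{\cdot i}\|_2\|V_{\cdot i}\|_2$ and $\sigma_i(X)$. The case of exactly $r$ rank-one atoms is therefore essentially a transcription of their theorem. We also share their strategy of changing two components at a time. Theorem 1 additionally covers redundant decompositions and atoms of higher, unequal ranks, and its proof does not use [15].

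## III. The GUIG Function of an Arbitrary Penalty

### A. The Coefficient Set

**Definition 1.** *Fix integers $1\le k_1,\dots,k_d<q$ with $N=\sum_jk_j\ge r$. The coefficient set of $X$ is*

$$\Lambda_k(X)=\Big\{(\|X_1\|_*,\dots,\|X_d\|_*): X=\sum_{j=1}^dX_j,\ \operatorname{rank}X_j\le k_j\Big\}.$$

*When all $k_j=1$, we write $\Lambda(X)$. For $\Phi:\mathbb R^d_+\to[-\infty,+\infty]$, we set $G_\Phi(X)=\inf_{\lambda\in\Lambda(X)}\Phi(\lambda)$.*

The choice $\Phi(\lambda)=\sum_ig(\lambda_i)$ gives (2). Let $R(l)=\sum_{i>l}\sigma_i$, and let $B:\mathbb R^N\to\mathbb R^d$ sum consecutive blocks of lengths $k_1,\dots,k_d$.

**Theorem 1.** *A vector $\lambda\in\mathbb R^d_+$ belongs to $\Lambda_k(X)$ if and only if*

$$\sum_{j\notin J}\lambda_j\ge R\Big(\sum_{j\in J}k_j\Big)\quad\text{for all }J\subsetneq\{1,\dots,d\}, \tag{5}$$

$$\sum_{i\ne j}\lambda_i-\lambda_j\ge 2R(k_j)-\|X\|_*\quad\text{for all }j. \tag{6}$$

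*Moreover, with $\sigma=(\sigma_1,\dots,\sigma_N)$,*

$$\Lambda_k(X)=B\,\Pi(\sigma)+K. \tag{7}$$

*Proof.* See Appendix A-A. □

The coefficient set is thus convex, although the rank constraints are not. From now on the atoms have rank one, $r\le d$ and $\sigma\in\mathbb R^d_+$. Keeping the strongest inequalities in (5) and (6) identifies the function left undetermined in [1].

**Corollary 1.** *We have $\Lambda(X)=\Pi(\sigma)+K$, and for every $\Phi$,*

$$G_\Phi(X)=\inf\big\{\Phi(\lambda):\lambda\in\mathbb R^d_+,\ T_j(\lambda)\ge T_j(\sigma)\ (1\le j\le d),\ E(\lambda)\ge E(\sigma)\big\}. \tag{8}$$

*If $\Phi$ is nondecreasing in each coordinate, the infimum may be restricted to $\Pi(\sigma)$.*

### B. Exactness of the Bilinear Representation

**Theorem 2.** *Let $d\le q$, and let $\Phi:\mathbb R^d_+\to[-\infty,+\infty]$ be symmetric. The following are equivalent.*

1) *$G_\Phi(X)=\Phi(\sigma(X))$ for all $X$ of rank at most $d$.*
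2) *There is an extended-real-valued function $\Psi$ such that, for all these $X$,*
$$\Phi(\sigma(X))=\inf_{X=UV^T}\Psi\big((\|U_{\cdot i}\|_2)_{i=1}^d,(\|V_{\cdot i}\|_2)_{i=1}^d\big),$$
*where $U$ and $V$ have $d$ columns.*
3) *$\Phi$ is Schur-concave, and $\Phi(x+t(e_i+e_j))\ge\Phi(x)$ for all $x\in\mathbb R^d_+$, $t\ge0$ and $i\ne j$.*

*The implication 3) ⇒ 1) also holds when $d>q$.*

**Corollary 2.** *Let $d\le q$, and let $g:[0,\infty)\to[-\infty,\infty)$ be finite on $(0,\infty)$. Then (3) holds for all $X$ of rank at most $d$ if and only if $g$ is concave and nondecreasing. For any other $g$, no function of the column norms represents $\sum_ig(\sigma_i)$.*

*Proof.* Both statements are proved in Appendix A-B. □

Among separable penalties, the condition of [2] is therefore the exact boundary. Among nonseparable penalties, monotonicity can be weakened.

**Example 1.** Let $\Phi(x)=\|x\|_1-\alpha\|x\|_2$ with $\alpha\ge0$. This function is symmetric and concave. Adding $t(e_i+e_j)$ raises $\|x\|_1$ by $2t$ and $\|x\|_2$ by at most $\sqrt2\,t$, with equality at $x=0$. Hence $\|X\|_*-\alpha\|X\|_F$ has an exact representation if and only if $\alpha\le\sqrt2$. Monotonicity holds only for $\alpha\le1$. For $\alpha>1$, the relaxation of [3] has value $-\infty$.

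**Example 2.** The function $\sum_iw_i\sigma_i(X)$ has an exact representation if and only if

$$|w_1|\le w_2\le\cdots\le w_d.$$

In particular, the first weight may be negative. Sufficiency follows from (8) and identity (14) in the Appendix. For necessity, perturb a strictly decreasing positive vector in the directions $e_{i+1}-e_i$ and $e_1+e_2$, and apply condition 3).

### C. Penalties That Are Not Concave

Let $\mathcal H_g$ be the set of concave nondecreasing functions $h:[0,\infty)\to\mathbb R$ with $h\le g$. Applying (3) to each such $h$ bounds $G_g$ from below by

$$D_g(X)=\sup_{h\in\mathcal H_g}\sum_{i=1}^dh(\sigma_i). \tag{9}$$

This bound accounts for all but one of the $d$ terms.

**Theorem 3.** *Let $g:[0,\infty)\to\mathbb R$ be lower semicontinuous and bounded below. For every $X$ of rank at most $d$,*

$$D_g(X)\le G_g(X)\le D_g(X)+g(\sigma_1)-\inf g. \tag{10}$$

*For every $d$, the error $g(\sigma_1)-\inf g$ cannot be multiplied by a constant smaller than one.*

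*Proof.* See Appendix A-C. □

For example, if $g$ takes values in $[0,1]$, then $0\le G_g-D_g\le1$ in every dimension.

The theorem also describes exactness at a single spectrum. Let $X^{\oplus L}$ be the direct sum of $L$ copies of $X$, decomposed into $Ld$ atoms. By (10), $G_g(X^{\oplus L})/L\to D_g(X)$. Hence (3) holds for every $X^{\oplus L}$ if and only if $D_g(X)=\sum_ig(\sigma_i)$.

**Theorem 4.** *Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing, with $g(0)=0$ and $g(s+t)\le g(s)+g(t)$. If $1\le r\le d$, then*

$$G_g(X)\le\sum_{i=1}^rg(\sigma_i)\le\Big(2-\frac1r\Big)G_g(X). \tag{11}$$

*The constant is attained for every $r\le\min\{d,q\}$.*

*Proof.* See Appendix A-D. □

For continuous $g$, the weaker constant $2$ also follows from [2] and the classical concave majorant lemma for moduli of continuity [16, Ch. 2].

Smoothed surrogates such as $(t^2+\delta^2)^{p/2}$ with $0<p<1$, and $\log(t^2+\delta^2)$ [17], are convex near zero and concave afterwards. By Corollary 2 they violate (3). Their GUIG is given by a scalar search.

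**Proposition 1.** *Let $g$ be continuous and nondecreasing, convex on $[0,a]$ and concave on $[a,\infty)$. Put $\tau_j=T_j(\sigma)/(d-j+1)$. Then*

$$G_g(X)=\min_{1\le j<d}\ \min_{\tau_{j+1}\le c\le\tau_j}\Big\{\sum_{i<j}g(\sigma_i)+g\big(T_j(\sigma)-(d-j)c\big)+(d-j)g(c)\Big\}. \tag{12}$$

*Proof.* See Appendix A-E. □

**Example 3.** If $g$ is convex and nondecreasing, Corollary 1 and Jensen's inequality give $G_g(X)=d\,g(\|X\|_*/d)$. For $g(t)=t^2$ this agrees with [8]. It shows that the upper bound $2$ in the counterexample of [1, Section III-A] is the exact value.

## IV. Consequences for GUIG Regularized Recovery

For arbitrary $g_1,g_2:[0,\infty)\to[0,\infty)$, consider

$$\min_{U,V}\ f(UV^T)+\sum_{i=1}^d\big(g_1(\|U_{\cdot i}\|_2)+g_2(\|V_{\cdot i}\|_2)\big). \tag{13}$$

Put $g(z)=\inf\{g_1(a)+g_2(b):a,b\ge0,\ ab=z\}$. Optimizing the scale of each pair of columns, as in [1, Theorem 3], shows that the infimum of the penalty over all factorizations of $X$ is $G_g(X)$. Every global minimizer of (13) therefore yields a minimizer $\bar X$ of $f+G_g$ among matrices of rank at most $d$. Formula (8) identifies the regularizer that is actually being used.

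Suppose also that $f\ge0$ and that $g$ satisfies the assumptions of Theorem 4. Write $\mathcal F$ for the objective of (1). For every $X$ of rank at most $d$,

$$\mathcal F(\bar X)\le(2-1/d)(f+G_g)(\bar X)\le(2-1/d)(f+G_g)(X)\le(2-1/d)\mathcal F(X).$$

The bilinear model thus retains an approximation guarantee without concavity.

## V. Conclusion

We determined the GUIG function of every penalty by describing the attainable coefficients, and characterized the spectral functions that column norms can represent. Outside that class, we proved a sharp additive bound for lower semicontinuous penalties bounded below, and a sharp multiplicative bound for nondecreasing subadditive ones. These results concern global values and do not address the local minima of (13).

## Appendix A: Proofs

### A. Proof of Theorem 1

We use two classical results.

- *Mirsky's inequality* [18]: $\|X-Y\|_*\ge\sum_i|\sigma_i(X)-\sigma_i(Y)|$.
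- *Horn's theorem* [12]: if $\mu\in\Pi(\sigma)$, then $O^T\operatorname{Diag}(\sigma)O$ has diagonal $\mu$ for some real orthogonal $O$.

**Lemma 1.** *Every $\lambda\in\Lambda_k(X)$ satisfies (5) and (6).*

*Proof.* The matrix $Y=\sum_{j\in J}X_j$ has rank at most $\sum_{j\in J}k_j$, and $\sum_{j\notin J}\lambda_j\ge\|X-Y\|_*$. Mirsky's inequality gives (5). With $Y=X_j$, it gives

$$\sum_{i\ne j}\lambda_i\ge\sum_{l\le k_j}\big(\sigma_l(X_j)-\sigma_l\big)+R(k_j)=\lambda_j-\|X\|_*+2R(k_j),$$

which is (6). □

**Lemma 2.** *Let $a\ge b\ge0$, $x+y\ge a+b$ and $|x-y|\le a-b$. Then $\operatorname{Diag}(a,b)$ is the sum of two real matrices of rank at most one with nuclear norms $x$ and $y$.*

*Proof.* The hypotheses imply $x,y\ge0$. Identify $\mathbb R^2$ with $\mathbb C$. The real-linear map $z\mapsto\alpha z+\beta\bar z$ has singular values $|\alpha|+|\beta|$ and $\big||\alpha|-|\beta|\big|$, since these are its extreme moduli on the unit circle.

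The given matrix corresponds to $\alpha=(a+b)/2$ and $\beta=(a-b)/2$. Both numbers lie in $[|x-y|/2,(x+y)/2]$. They can therefore be written as complex sums $\alpha=\alpha_1+\alpha_2$ and $\beta=\beta_1+\beta_2$ with

$$|\alpha_1|=|\beta_1|=x/2,\qquad|\alpha_2|=|\beta_2|=y/2.$$

The maps $z\mapsto\alpha_jz+\beta_j\bar z$ have singular values $(x,0)$ and $(y,0)$. □

**Lemma 3.** *Let $Y=Y_1+Y_2\in\mathbb R^{m\times n}$ with $\operatorname{rank}Y_j\le k_j$ and $1\le k_j<q$. For every $t\ge0$, there is a decomposition $Y=Z_1+Z_2$ with $\operatorname{rank}Z_j\le k_j$ and $\|Z_j\|_*=\|Y_j\|_*+t$.*

*Proof.* Assume $k_1\ge k_2$, and set $x=\|Y_1\|_*+t$ and $y=\|Y_2\|_*+t$. Write an SVD as $Y=\sum_{l\le q}s_lP_l$, where $P_l$ is the outer product of the $l$th singular vectors. Set $s_l=0$ and $P_l=0$ for $l>q$. Note that $s_l=0$ for $l>k_1+k_2$. Define

$$a_i=s_i,\quad b_i=s_{k_1+i}\quad(i\le k_2),\qquad c=\sum_{k_2<l\le k_1}s_l,\qquad\Delta=\sum_{i\le k_2}(a_i-b_i).$$

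Lemma 1 applied to $Y_1+Y_2$ gives

$$x+y\ge\|Y\|_*,\qquad x-y\le\Delta+c,\qquad y-x\le\Delta-c.$$

Thus $x-y=c+\theta\Delta$ for some $\theta\in[-1,1]$. Put $\eta_1=x+y-\|Y\|_*$ and $\eta_i=0$ for $i>1$. Define $x_i,y_i\ge0$ by

$$x_i+y_i=a_i+b_i+\eta_i,\qquad x_i-y_i=\theta(a_i-b_i).$$

We split $a_iP_i+b_iP_{k_1+i}=A_i+C_i$ into matrices of rank at most one with nuclear norms $x_i$ and $y_i$. If $k_1+i\le q$, apply Lemma 2 in the corresponding left and right singular planes. Otherwise $i>1$, because $k_1<q$. Then $b_i=\eta_i=0$, and we take $A_i=x_iP_i$ and $C_i=y_iP_i$. Let

$$Z_1=\sum_{i\le k_2}A_i+\sum_{k_2<l\le k_1}s_lP_l,\qquad Z_2=\sum_{i\le k_2}C_i.$$

These matrices sum to $Y$ and obey the rank bounds. Within each of them, the summands have mutually orthogonal column spaces and mutually orthogonal row spaces, so their nuclear norms add. Consequently,

$$\|Z_1\|_*+\|Z_2\|_*=\|Y\|_*+\eta_1=x+y,\qquad\|Z_1\|_*-\|Z_2\|_*=c+\theta\Delta=x-y.\qquad\square$$

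*Proof of Theorem 1.* Let $\mathcal P=B\Pi(\sigma)+K$. By Lemma 1, it suffices to show that (5) and (6) imply $\lambda\in\mathcal P$, and that $\mathcal P\subseteq\Lambda_k(X)$.

Suppose that $\lambda$ satisfies (5) and (6) but lies outside the polyhedron $\mathcal P$. There is then a vector $w$ with $\langle w,\lambda\rangle<\inf_{p\in\mathcal P}\langle w,p\rangle$. The infimum is finite, so $w_i+w_j\ge0$ for all $i\ne j$. Relabel the blocks so that $w_1\le\cdots\le w_d$. This is permitted because $\Pi(\sigma)$ is permutation invariant. For every $x\in\mathbb R^d$,

$$\langle w,x\rangle=\frac{w_1+w_2}{2}\sum_ix_i+\frac{w_2-w_1}{2}\Big(\sum_{i\ge2}x_i-x_1\Big)+\sum_{j=3}^d(w_j-w_{j-1})\sum_{i\ge j}x_i. \tag{14}$$

All coefficients on the right are nonnegative. The linear forms they multiply are the left sides of (5) for initial segments $J$, and of (6) for $j=1$. The point $B\sigma\in\mathcal P$ satisfies each of these with equality. Hence $\langle w,\lambda\rangle\ge\langle w,B\sigma\rangle$, a contradiction.

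Next let $\mu\in\Pi(\sigma)$. An SVD, padded with zero columns, gives $X=UV^T$ with $N$ columns and $U^TU=V^TV=\operatorname{Diag}(\sigma)$. Take $O$ from Horn's theorem, and partition $UO$ and $VO$ into blocks $U_j,V_j$ of $k_j$ columns. The blocks $U_j$ and $V_j$ have the same Gram matrix $M_j$. For $X_j=U_jV_j^T$, the nonzero eigenvalues of $X_j^TX_j=V_jM_jV_j^T$ are those of $M_j^2$. Therefore

$$\|X_j\|_*=\operatorname{tr}M_j=(B\mu)_j,$$

and $B\mu\in\Lambda_k(X)$. By Lemma 3, the set $\Lambda_k(X)$ is closed under adding $t(e_i+e_j)$ for $t\ge0$ and $i\ne j$. It thus contains $\mathcal P$. □

### B. Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Write $\mathcal P(x)=\Pi(x)+K$. Condition 3) says exactly that $\Phi(y)\ge\Phi(x)$ for all $y\in\mathcal P(x)$. Since $\sigma\in\mathcal P(\sigma)=\Lambda(X)$, it implies 1) for any $d$. Condition 1) implies 2) with $\Psi(a,b)=\Phi((a_ib_i)_i)$.

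Assume 2). A pair $(a,b)$ of nonnegative vectors occurs as the column norms of a factorization of $X$ exactly when $(a_ib_i)_i\in\Lambda(X)$. Since $d\le q$, every $x\in\mathbb R^d_+$ is a permutation of some $\sigma(X)$. Thus

$$\Phi(x)=\inf\{\Psi(a,b):(a_ib_i)_i\in\mathcal P(x)\}.$$

The set $\mathcal P(x)$ is convex, permutation invariant and closed under addition of $K$. Hence $y\in\mathcal P(x)$ implies $\mathcal P(y)\subseteq\mathcal P(x)$, and so $\Phi(y)\ge\Phi(x)$. This is 3). □

*Proof of Corollary 2.* If $g$ is concave and nondecreasing, then $\sum_ig(x_i)$ satisfies 3). Conversely, assume 3) and fix all but two coordinates at $1$. For $s,t\ge0$, we obtain

$$2g(s+t)\ge2g(s),\qquad 2g\big((s+t)/2\big)\ge g(s)+g(t).$$

So $g$ is nondecreasing and midpoint concave. Iterating the second inequality gives concavity for dyadic weights. Monotonicity extends it to all weights, by approximating the intermediate point from below. The last assertion follows from 2) ⇒ 3). □

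### C. Proof of Theorem 3

*Proof.* For $h\in\mathcal H_g$, Theorem 2 gives $G_g(X)\ge G_h(X)=\sum_ih(\sigma_i)$. This proves the lower bound. For the upper bound, subtract a constant so that $\inf g=0$, and fix $\varepsilon>0$.

*Step 1: a finite linear program.* Define $\underline g(t)=\inf_{s\ge t}g(s)$. This function is nondecreasing, with $\underline g(0)=0$ and $\underline g\le g$. It is also left-continuous. Indeed, for $t'<t$ we have $\underline g(t')=\min\{\inf_{[t',t)}g,\ \underline g(t)\}$. As $t'\uparrow t$, the first term has limit at least $g(t)$ by lower semicontinuity.

Form a finite grid $0=t_0<\cdots<t_M=\sigma_1$ from $0$, all the $\sigma_i$, and the points

$$\max\{t\in[0,\sigma_1]:\underline g(t)\le l\varepsilon\},\qquad l=0,1,2,\dots$$

If $t\in(t_{j-1},t_j]$, the point with $l=\lceil\underline g(t)/\varepsilon\rceil$ is at least $t_j$. Hence $\underline g(t_j)\le\underline g(t)+\varepsilon$.

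Now maximize $\sum_ih(\sigma_i)$ over the functions

$$h(t)=c+\sum_jc_j\min\{t,t_j\},\qquad c\in\mathbb R,\ c_j\ge0,$$

subject to $h(t_l)\le\underline g(t_l)$ for all $l$. The function $h=0$ is feasible. Every feasible $h$ is concave, nondecreasing and constant beyond $\sigma_1$, so $h-\varepsilon\in\mathcal H_g$. The optimal value $v$ is therefore finite, with $v\le D_g(X)+d\varepsilon$. Linear programming duality gives $\nu_l\ge0$ such that

$$\sum_l\nu_l=d,\qquad\sum_l\nu_l\underline g(t_l)=v,\qquad\sum_l\nu_l\min\{t_l,t_j\}\ge\sum_i\min\{\sigma_i,t_j\}\ \text{ for all }j. \tag{15}$$

*Step 2: rounding.* Let $Q$ be the nonincreasing step function on $[0,d)$ that equals $t_l$ on an interval of length $\nu_l$. Each $\sigma_j$ is a grid point, so (15) yields

$$\int_{j-1}^dQ\ \ge\int_0^d\min\{Q,\sigma_j\}-(j-1)\sigma_j\ \ge\ T_j(\sigma). \tag{16}$$

For $\theta\in[0,1)$, define

$$\mu_1=\sigma_1,\qquad\mu_i=Q(i-2+\theta)\quad(2\le i\le d).$$

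The vector $\mu$ is nonincreasing, and $\mu_i\ge\int_{i-1}^iQ$ for $i\ge2$. By (16), $T_j(\mu)\ge T_j(\sigma)$ for $j\ge2$. Adding $\sigma_1$ gives the same for $j=1$.

The mean of $\sum_{i\ge2}\underline g(\mu_i)$ over $\theta$ is $\int_0^{d-1}\underline g(Q)\le v$. Fix a $\theta$ for which this sum is at most $v$.

*Step 3: an attainable vector.* For $i\ge2$, choose $\lambda_i\ge\mu_i$ with $g(\lambda_i)\le\underline g(\mu_i)+\varepsilon$. Put $\lambda_1=\max\{\sigma_1,\lambda_2,\dots,\lambda_d\}$. Since $\lambda\ge\mu$ coordinatewise, $T_j(\lambda)\ge T_j(\sigma)$ for all $j$. There are two cases.

- If $\lambda_1=\sigma_1$, then $E(\lambda)=T_2(\lambda)-\sigma_1\ge E(\sigma)$ and $g(\lambda_1)=g(\sigma_1)$.
- Otherwise $\lambda_1=\lambda_i$ for some $i\ge2$. Then $E(\lambda)=T_3(\lambda)\ge T_3(\sigma)\ge E(\sigma)$, where $T_3=0$ if $d=2$. Since $\mu_i\le\sigma_1$, we also have $g(\lambda_1)\le\underline g(\mu_i)+\varepsilon\le g(\sigma_1)+\varepsilon$.

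In both cases $\lambda$ is feasible in (8). Therefore

$$G_g(X)\le v+g(\sigma_1)+d\varepsilon\le D_g(X)+g(\sigma_1)+2d\varepsilon.$$

Letting $\varepsilon\to0$ proves (10).

*Sharpness.* Let $g$ equal $0$ on $[0,1]$ and $1$ on $(1,\infty)$. Let $X$ have rank one, with $\sigma_1=s>d$. Every attainable vector has sum at least $s$, hence an entry larger than $1$. The SVD has only one such entry, so $G_g(X)=1$.

For $h\in\mathcal H_g$, concavity gives $h(s)+(s-1)h(0)\le sh(1)\le0$. Thus

$$h(s)+(d-1)h(0)\le\frac{s-d}{s-1}\,h(s)\le\frac{s-d}{s-1}.$$

As $s\downarrow d$, the gap $G_g(X)-D_g(X)$ tends to $1=g(\sigma_1)-\inf g$. □

### D. Proof of Theorem 4

*Proof.* The SVD gives the first inequality. For the second, Corollary 1 lets us consider only nonincreasing $\lambda\in\Pi(\sigma)$. Let $L_j=\sum_{l\le j}\lambda_l$ and $S_j=\sum_{l\le j}\sigma_l$. Then $L_j\le S_j$ and $L_d=S_r$.

For $1\le i\le r$, let $j_i$ be the least index with $L_{j_i}>S_{i-1}$, and set $j_{r+1}=d$. These indices are nondecreasing, with $j_1=1$. For $i\le r$ we have $j_i\ge i$, because $L_{i-1}\le S_{i-1}$. Moreover,

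$$\sigma_i=S_i-S_{i-1}\le L_{j_{i+1}}-L_{j_i-1}=\sum_{l=j_i}^{j_{i+1}}\lambda_l.$$

Apply $g$, use monotonicity and subadditivity, and sum over $i$:

$$\sum_{i=1}^rg(\sigma_i)\le\sum_{l=1}^dg(\lambda_l)+\sum_{i=2}^rg(\lambda_{j_i})\le\sum_{l=1}^dg(\lambda_l)+\sum_{i=2}^rg(\lambda_i).$$

The numbers $g(\lambda_i)$ are nonnegative and nonincreasing. The last sum is therefore at most $\frac{r-1}{r}\sum_lg(\lambda_l)$, which proves (11).

For sharpness, take $g(t)=\lceil t\rceil$. Let $X$ have $r-1$ singular values equal to $1+1/r$ and one equal to $1/r$. Then $\sum_ig(\sigma_i)=2r-1$. The vector with $r$ ones and $d-r$ zeros lies in $\Pi(\sigma)$, so $G_g(X)\le r$. □

### E. Proof of Proposition 1

*Proof.* The expression in (12) is the cost of the vector

$$(\sigma_1,\dots,\sigma_{j-1},y,c,\dots,c),\qquad y=T_j(\sigma)-(d-j)c. \tag{17}$$

The restriction on $c$ is equivalent to $c\le y\le\sigma_j$, so this vector is nonincreasing. Its tail sums equal those of $\sigma$ at indices $l\le j$. At indices $l>j$ they are at least as large, since $c\ge\tau_{j+1}\ge\tau_l$. It therefore lies in $\Pi(\sigma)$. It remains to find a minimizer of this form.

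By Corollary 1 and continuity, $G_g(X)$ is attained on $\Pi(\sigma)$. Choose a nonincreasing minimizer $\lambda$ with the least possible number $j$ of entries exceeding $a$. By convexity on $[0,a]$, we may replace all other entries by their mean $c\le a$. If $j=0$, the result is (17) with index $1$ and $c=\tau_1$.

Let $j\ge1$, and let $\lambda^*$ be the vector (17), which has the same sum as $\lambda$. We have $y\le\sigma_j$, because $\sum_{i\le j}\lambda_i\le\sum_{i\le j}\sigma_i$. Consider the segment

$$\lambda(t)=(1-t)\lambda+t\lambda^*,\qquad 0\le t\le1.$$

The first $j$ entries remain nonincreasing and have a constant total. Their leading partial sums are nondecreasing in $t$ and bounded by those of $\sigma$. In particular, these entries majorize $(\lambda_1,\dots,\lambda_j)$.

As long as $\lambda_j(t)\ge a$, the vector $\lambda(t)$ is nonincreasing and lies in $\Pi(\sigma)$. By concavity on $[a,\infty)$, it is still a minimizer. The entry $\lambda_j(t)$ can never equal $a$, since that would contradict the choice of $j$. Hence $\lambda^*$ is a minimizer with $a<y\le\sigma_j$. If $j<d$, it occurs in (12). If $j=d$, it equals $\sigma$, which occurs in (12) with index $d-1$ and $c=\tau_d$. □
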